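# SYMMETRY ABOUT A MOVING CENTRE AND MINIMAX RATES FOR CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

We show that symmetry can change the rate at which a conditional density can be estimated. The observations are independent, the covariate is scalar and the response lies in $\mathbb R^d$. The density $g(y|x)$ is bounded, has $r$ square-integrable derivatives in $x$, and is symmetric in $y$ about a fixed curve $u(x)$. With no smoothness assumed in $y$, uniformly consistent estimation in integrated mean square error is possible if and only if no arc of $u$ lies in a hyperplane. We find the minimax rate for every analytic $u$, in terms of the volumes of the convex hulls of its arcs, and for every possible $u$ when $r=1$. If $u$ is smooth and its first $d$ derivatives are everywhere linearly independent, the rate is $n^{-2r/\{2r+1+d(d+1)/2\}}$. Whenever these rates are polynomial, a single estimator attains them without knowledge of $u$.

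Keywords: Adaptive estimation; Conditional density; Convex hull; Minimax rate; Subelliptic estimate; Symmetry

## 1 INTRODUCTION

This paper asks how much is gained in estimating a conditional density when it is symmetric. The answer has two parts. First, symmetry about a centre which moves with the covariate turns smoothness in the covariate into smoothness in the response. Second, the resulting minimax rate is governed by the geometry of the curve traced by the centre.

The question comes from Hyndman and Yao (2002). They study double kernel estimators in the line of Fan, Yao and Tong (1996), test for symmetry about a centre $u(x)$, and reduce the variance by averaging an estimate with its reflection. For unconditional densities such averaging affects only constants; see Kraft, Lepage and van Eeden (1985) and Meloche (1991). Recent work on invariance points the same way. In Bietti, Venturi and Bruna (2021) and Tahmasebi and Jegelka (2024), a finite group multiplies the effective sample size by its order, and in the latter the exponent improves only for groups of positive dimension.

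The minimax theory of conditional densities assumes smoothness in both variables. With smoothness $r$ in a scalar $x$ and $s$ in $y\in\mathbb R^d$, the squared error rate is
$$n^{-2r/(2r+1+dr/s)}.\tag{1.1}$$
Efromovich (2007) obtained it, with the exact constant, for $d=1$. Counterparts for other losses are due to Bertin, Lacour and Rivoirard (2016) and Li, Neykov and Balakrishnan (2022). The exponent tends to zero with $s$.

We show that under symmetry about a smooth curve with $\det(u',\ldots,u^{(d)})\neq0$, the term $dr/s$ in (1.1) becomes $\sum_{j=1}^d\min(j,r/s)$. Thus a group of order two improves the exponent whenever $s<r$, and the rate stays polynomial at $s=0$. In a location model $q(y-u(x))$ the two kinds of smoothness are plainly linked, as Efromovich (2007, Section 2) notes. Here the shape is free to change with $x$, and a moving mean without symmetry brings no gain in rate.

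The mechanism is related to the theory of hypoelliptic operators. The reflection $(x,y)\mapsto(x,2u(x)-y)$ carries $\partial_x$ to $\partial_x+2u'(x)\cdot\nabla_y$, so $g$ is smooth along two vector fields. That this can give smoothness in all directions is the idea of Hörmander (1967). Our volumes play the role of the balls of Nagel, Stein and Wainger (1985), and our effective dimension parallels the eigenvalue count of Fefferman and Phong (1983). We give direct arguments which need no bracket condition. We know of no earlier use of this mechanism for conditional symmetry.

Section 2 contains the smoothness inequalities, Section 3 the minimax results and Section 4 the adaptive estimator. Examples are given in Section 5, and all proofs in the Appendix.

## 2 SMOOTHNESS INDUCED BY SYMMETRY

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed in $[0,1]\times\mathbb R^d$. Write $f$ for the density of $X_i$, $g(y|x)$ for the conditional density of $Y_i$, and
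$$\phi(x,\xi)=\int e^{\mathrm i\xi\cdot y}g(y|x)\,dy .$$
Fix an integer $r\ge1$, a real number $s\ge0$ and constants $L,M>0$. Our conditions are as follows.

(C1) $0<f_0\le f\le f_1<\infty$ on $[0,1]$.

(C2) The map $x\mapsto g(\cdot|x)$ is continuous into $L^2(\mathbb R^d)$, and its values are probability densities bounded by $M$. It has $r$ weak derivatives, with $\int_0^1\!\int(\partial_x^rg)^2\,dy\,dx\le L^2$.

(C3) If $s>0$, then $(2\pi)^{-d}\int_0^1\!\int|\xi|^{2s}|\phi|^2\,d\xi\,dx\le L^2$. If $s=0$, nothing is required.

(C4) For each $x$, $g(y|x)=g(2u(x)-y|x)$ for almost all $y$.

Let $\mathcal G(u)$ be the class defined by (C2)–(C4). It is non-empty exactly when $u$ belongs to the Sobolev space $H^r[0,1]$; see Section 6.1.

We write $|\cdot|$ for Euclidean length and for Lebesgue measure, and $\mathbb B$ for the unit ball. For a closed interval $I$ of positive length we call $u(I)$ an *arc*. Its convex hull is $K_I$, whose width function is
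$$\omega_I(\xi)=\max_{I}\xi\cdot u-\min_I\xi\cdot u .$$

**THEOREM 1** *Let $u$ be continuous on $I$.*

*(i) For $x\in I$, let $\mu_x$ be a probability measure symmetric about $u(x)$. Then for every $x\in I$ and $v\in K_I-K_I$,*
$$\|\mu_x(\cdot+2v)-\mu_x\|\le4d(2d+3)\sup_{x'\in I}\|\mu_{x'}-\mu_x\|.\tag{2.1}$$
*The norm may be total variation or, when densities exist, any $L^p$ norm.*

*(ii) Under (C2) and (C4), for almost every $\xi$ with $\omega_I(\xi)\ge r\pi$,*
$$\int_I|\phi(x,\xi)|^2dx\le|I|^{2r}\int_I|\partial_x^r\phi(x,\xi)|^2dx.\tag{2.2}$$

*Remark 1* Even the existence of a density can follow from symmetry. In (i), suppose that $x\mapsto\mu_x$ is continuous in total variation and that no arc lies in a hyperplane. By (2.1), translation of $\mu_x$ is continuous in total variation. Hence $\mu_x$ is the total variation limit of its mollifications, and is absolutely continuous.

## 3 ESTIMATION OF SYMMETRIC CONDITIONAL DENSITIES

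### 3.1 A Double Kernel Estimator

Let $h\in\{1,\frac12,\frac14,\ldots\}$ and divide $[0,1]$ into cells $I$ of length $h$. Put $\rho=h^{r/s}$ if $s>0$, and $\rho=0$ if $s=0$. Define
$$V_I=|K_I+\rho\mathbb B|,\qquad N(h)=\sum_I V_I^{-1}\in(0,\infty].\tag{3.1}$$
By (2.2) and (C3), on the cell $I$ we need only estimate the frequencies in
$$S_I=\{\xi:\ \omega_I(\xi)\le r\pi,\ \ \rho|\xi|\le1\}.$$
When $N(h)<\infty$, we therefore set
$$\hat g(y|x)=\sum_{X_i\in I}w_i(x)\,\kappa_I(y-Y_i),\quad x\in I,\qquad \kappa_I(y)=(2\pi)^{-d}\int_{S_I}e^{-\mathrm i\xi\cdot y}d\xi.\tag{3.2}$$
Here the $w_i(x)$ are the weights of a least squares polynomial fit of degree $r-1$ on $I$.

To guard against degenerate designs, this estimator and the one in Section 4 are replaced by zero if their squared $L^2$ norm exceeds $n$. Either can be made non-negative by taking its positive part, which cannot increase the error.

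*Remark 2* For $d=1$ and $s=0$ we have $\kappa_I(y)=\sin(\pi y/b)/(\pi y)$ with $b=|K_I|/r$. So the bandwidth in $y$ is proportional to the range of the centre over the window in $x$. For a normal model whose mean has slope $d_1$, Hyndman and Yao (2002, Section 3.1) derive the reference rule $b=|d_1|h$. Our results show that, as regards rates, symmetry alone justifies this proportionality.

### 3.2 Minimax Properties

Let
$$R_n(u)=\inf_{\bar g}\sup_{g\in\mathcal G(u)}\mathrm E\int_0^1\!\!\int(\bar g-g)^2\,dy\,dx,$$
where the estimator $\bar g$ may depend on $u$ and $f$. Let $h_n$ be the largest dyadic $h\le1$ with
$$N(h)\ge nh^{2r}.\tag{3.3}$$
Constants, including those implied by $O$ and $\asymp$, may depend on $u$, on $d$ and on the constants in (C1)–(C3).

We say that $u$ is of *finite type* if it is $C^\infty$ on $[0,1]$ and each function $\xi\cdot u$ is either constant or has, at every point, a non-zero derivative of some positive order. Every real analytic $u$ is of finite type.

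**THEOREM 2** *Assume (C1) and let $u\in H^r[0,1]$.*

*(i) $R_n(u)=O(h_n^{2r})$. The bound is attained by (3.2) with $h=2h_n$, or by zero if $h_n=1$.*

*(ii) If $u$ is of finite type, then $R_n(u)\asymp h_n^{2r}$.*

*(iii) If $s=0$, then $R_n(u)\to0$ if and only if no arc of $u$ lies in an affine hyperplane. For $d=1$ this means that $u$ is constant on no interval.*

*(iv) Let $r=1$, and replace $K_I$ in the definitions of $\omega_I$ and $V_I$ by the ellipsoid $\Gamma_I^{1/2}\mathbb B$, where $\Gamma_I=h\int_Iu'u'^{\top}dx$. Then $R_n(u)\asymp h_n^2$ for every $u\in H^1[0,1]$.*

To make the rate explicit, put $\tau=\det(u',\ldots,u^{(d)})$ and $Q=d(d+1)/2$.

**COROLLARY 1** *Assume (C1) and let $u$ be $C^\infty$ on $[0,1]$.*

*(i) If $\tau$ has no zero, then for every $s\ge0$, with $r/0=\infty$,*
$$R_n(u)\asymp n^{-2r/(2r+1+Q_s)},\qquad Q_s=\sum_{j=1}^d\min(j,r/s).$$

*(ii) Let $s=0$. Suppose that $\tau$ has zeros, all of finite order, and let $w$ be the largest order. Then*
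$$R_n(u)\asymp\begin{cases}(n^{-1}\log n)^{2r/(2r+1+Q)},&w=1,\\ n^{-2r/(2r+w+Q)},&w\ge2.\end{cases}$$

*Remark 3* An analytic curve has $\tau\equiv0$ exactly when it lies in a hyperplane. So for $s=0$, Corollary 1 and Theorem 2(iii) list the rates for all analytic centres.

*Remark 4* Suppose that (C4) is replaced by the requirement that the conditional mean equal $u(x)$. Then for every $u\in H^r$ the minimax rate is (1.1) if $s>0$, and the minimax risk stays away from zero if $s=0$. This is proved in Section 6.4. The gain is therefore due to symmetry.

*Remark 5* For $r\ge2$ and centres not of finite type, we prove the upper bound and the consistency criterion, but do not claim that the bound is sharp. We do not treat dependent data or vector covariates.

## 4 ADAPTATION TO AN UNKNOWN CENTRE

The sets $S_I$ depend on $u$, and for $d\ge2$ they may be long, thin and differently oriented in different cells. We avoid estimating them by working on small blocks of frequencies. Frequency blocks were used for conditional densities by Efromovich (2007), and Ammous, Dedecker and Duval (2023) adapt to unknown directions by thresholding the empirical characteristic function. Within a block we use penalized least squares, in the manner of Birgé and Massart (2001).

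Choose an integer $r_0$. Take the grid on $[0,1]$ whose mesh is the smallest power of $\frac12$ not below $n^{-2/5}$. A *grid interval* is a union of consecutive grid cells. Tile $\mathbb R^d$ by cubes $\Delta$ of side $(\log n)^2$, and keep those which meet $n^2\mathbb B$.

For a given $\Delta$, let $\mathcal P_k$ consist of the maps $P:[0,1]\to L^2(\Delta)$ which are polynomials of degree less than $r_0$ on each of at most $k$ disjoint grid intervals, and zero elsewhere. Let $(\tilde k,\tilde P)$ minimize
$$\sum_{i=1}^n\int_\Delta|e^{\mathrm i\xi\cdot Y_i}-P(X_i,\xi)|^2d\xi+32\,r_0k|\Delta|\tag{4.1}$$
over $k\ge0$ and $P\in\mathcal P_k$. Estimate $\phi$ by $\tilde P$ on each retained cube and by zero elsewhere. Let $\tilde g$ be the real part of the inverse Fourier transform. Its only input besides the data is $r_0$.

**THEOREM 3** *Assume (C1), $r\le r_0$ and $u\in H^r[0,1]$. If $h_n=O(n^{-\epsilon})$ for some $\epsilon>0$, then*
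$$\sup_{g\in\mathcal G(u)}\mathrm E\int_0^1\!\!\int(\tilde g-g)^2\,dy\,dx=O(h_n^{2r}).$$
*For $r=1$ the same holds with $h_n$ defined as in Theorem 2(iv).*

The condition on $h_n$ holds whenever $s>0$, and in every case of Corollary 1. In particular, all rates in that corollary are attained, with no logarithmic loss, without knowing $u$, $f$, $s$, $L$, $M$ or the value of $r\le r_0$.

## 5 EXAMPLES

*Example 1* Let $d=1$ and let $u$ be smooth with $u'\ne0$. The rate is $n^{-r/(r+1)}$ for all $0\le s\le r$. With four derivatives in $x$ and two in $y$, Hyndman and Yao (2002) obtain the order $n^{-8/11}$, in agreement with (1.1). Under symmetry the minimax rate is $n^{-4/5}$, and the two derivatives in $y$ need not be assumed.

*Example 2* Let $d=1$, $s=0$ and $u(x)=(x-\frac12)^k$. A turning point ($k=2$) gives the rate $(n^{-1}\log n)^{r/(r+1)}$. The logarithm has an analogue in eigenvalue counts for hypoelliptic operators (Menikoff and Sjöstrand, 1978). For $k\ge3$ the rate is $n^{-2r/(2r+k)}$, so one degenerate point determines the global rate.

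*Example 3* Let $d=2$ and $s=0$. If the centre moves along a straight line, no estimator is uniformly consistent. If it moves along a circle, $u(x)=(\cos x,\sin x)$, the rate is $n^{-r/(r+2)}$. The kernel $\kappa_I$ then has width of order $h$ along the tangent and $h^2$ along the normal. Thus smoothness in one scalar covariate regularizes both coordinates of the response.

## References

Ammous, S., Dedecker, J. and Duval, C. (2023) "Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences", arXiv:2305.13572.

Bertin, K., Lacour, C. and Rivoirard, V. (2016) "Adaptive pointwise estimation of conditional density function", *Ann. Inst. H. Poincaré Probab. Statist.* **52**, 939–980.

Bietti, A., Venturi, L. and Bruna, J. (2021) "On the sample complexity of learning under invariance and geometric stability", *Adv. Neural Inf. Process. Syst.* **34**.

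Birgé, L. and Massart, P. (2001) "Gaussian model selection", *J. Eur. Math. Soc.* **3**, 203–268.

Efromovich, S. (2007) "Conditional density estimation in a regression setting", *Ann. Statist.* **35**, 2504–2535.

Fan, J., Yao, Q. and Tong, H. (1996) "Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems", *Biometrika* **83**, 189–206.

Fefferman, C. and Phong, D. H. (1983) "Subelliptic eigenvalue problems", In: *Conference on Harmonic Analysis in Honor of Antoni Zygmund* (Wadsworth, Belmont), 590–606.

Hörmander, L. (1967) "Hypoelliptic second order differential equations", *Acta Math.* **119**, 147–171.

Hyndman, R. J. and Yao, Q. (2002) "Nonparametric estimation and symmetry tests for conditional density functions", *J. Nonparametr. Statist.* **14**, 259–278.

Klein, T. and Rio, E. (2005) "Concentration around the mean for maxima of empirical processes", *Ann. Probab.* **33**, 1060–1077.

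Kraft, C. H., Lepage, Y. and van Eeden, C. (1985) "Estimation of a symmetric density function", *Comm. Statist. Theory Methods* **14**, 273–288.

Li, M., Neykov, M. and Balakrishnan, S. (2022) "Minimax optimal conditional density estimation under total variation smoothness", *Electron. J. Statist.* **16**; arXiv:2103.07095.

Meloche, J. (1991) "Estimation of a symmetric density", *Canadian J. Statist.* **19**, 151–164.

Menikoff, A. and Sjöstrand, J. (1978) "On the eigenvalues of a class of hypoelliptic operators", *Math. Ann.* **235**, 55–85.

Nagel, A., Stein, E. M. and Wainger, S. (1985) "Balls and metrics defined by vector fields I", *Acta Math.* **155**, 103–147.

Tahmasebi, B. and Jegelka, S. (2024) "Sample complexity bounds for estimating probability divergences under invariances", *Proc. ICML*; arXiv:2311.02868.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation* (Springer, New York).

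Yamabe, H. (1950) "On an arcwise connected subgroup of a Lie group", *Osaka Math. J.* **2**, 13–14.

## 6 APPENDIX: PROOFS

### 6.1 Preliminaries

By (C2) and Scheffé's lemma, $x\mapsto g(\cdot|x)$ is continuous in $L^1$, so $\phi$ is jointly continuous. By the theorems of Plancherel and Fubini, $\phi(\cdot,\xi)\in H^r$ for almost every $\xi$, and $\iint|\partial_x^r\phi|^2\le(2\pi)^dL^2$. Condition (C4) says that
$$\phi(x,\xi)=e^{\mathrm i\xi\cdot u(x)}\psi(x,\xi)\quad\text{with $\psi$ real}.\tag{6.1}$$
For $\xi$ in a small ball, $\operatorname{Re}\phi>\frac12$ for all $x$. Continuity in $\xi$ then gives $\xi\cdot u=\arctan(\operatorname{Im}\phi/\operatorname{Re}\phi)$. Hence $u\in H^r$ if $\mathcal G(u)$ is non-empty.

For $F\in C_c^\infty(\mathbb R^d)$, $v\in H^r[0,1]$ and $0\le j\le r$, the chain rule gives
$$\int_0^1\!\!\int|\partial_t^jF(z-v(t))|^2dz\,dt\le C\|F\|_{H^r}^2,\tag{6.2}$$
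where $C$ depends on $v$ only through a bound on $\|v\|_{H^r}$. Indeed, derivatives of $v$ of order below $r$ are bounded, and $v^{(r)}$ occurs only linearly.

Let $q$ be an even $C_c^\infty$ density which is a positive constant on $\mathbb B$, and let $q_\sigma=\sigma^{-d}q(\cdot/\sigma)$. Its supremum and all its Sobolev norms tend to zero as $\sigma\to\infty$. So for $u\in H^r$ and large $\sigma$,
$$g_0(y|x)=q_\sigma(y-u(x))\tag{6.3}$$
satisfies (C2)–(C4) with constants $L/2$ and $M/2$. In particular $\mathcal G(u)$ is non-empty.

John's theorem states that a convex body lies between $z+A\mathbb B$ and $z+dA\mathbb B$ for some point $z$ and invertible matrix $A$. If $V_I>0$, applying it to $K_I+\rho\mathbb B$ gives $A_I$ with
$$2|A_I^\top\xi|\le\omega_I(\xi)+2\rho|\xi|\le2d|A_I^\top\xi|,\qquad|\det A_I|\asymp V_I.\tag{6.4}$$
It follows that $|S_I|\le C/V_I$. The $V_I$ are bounded above, so $N(h)\ge c/h$ and $h_n$ is well defined.

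### 6.2 Proof of Theorem 1

(i) Let $\delta$ be the supremum in (2.1). Reflection about $u(x')$ fixes $\mu_{x'}$, so it moves $\mu_x$ by at most $2\delta$. Composing two reflections, translation by $2\{u(x')-u(x'')\}$ moves $\mu_x$ by at most $4\delta$. It suffices to write each $v\in K_I-K_I$ as a sum of at most $d(2d+3)$ increments $u(x')-u(x'')$. We use a fixed point argument of the kind used for arcwise connected subgroups (Yamabe, 1950).

Let $k\le d$ be the dimension of $K_I$; the case $k=0$ is trivial. Choose $u(x_0),\ldots,u(x_k)$ spanning a simplex of maximal $k$-dimensional volume, and use coordinates in the basis $e_j=u(x_j)-u(x_0)$. By maximality $u(I)-u(x_0)\subset[-1,1]^k$, so $v\in[-2,2]^k$. The paths
$$\gamma_j(t)=\lfloor t\rfloor e_j+u\big(x_0+(t-\lfloor t\rfloor)(x_j-x_0)\big)-u(x_0),\qquad t\in\mathbb R,$$
are continuous and satisfy $|\gamma_j(t)-te_j|_\infty\le2$. Thus $\Phi(t)=\sum_j\gamma_j(t_j)$ satisfies $|\Phi(t)-t|_\infty\le2k$ on $\mathbb R^k$.

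By Brouwer's theorem, $t\mapsto v+t-\Phi(t)$ has a fixed point in $v+[-2k,2k]^k$. At that point $\Phi(t)=v$ and $|t_j|\le2k+2$, so each $\gamma_j(t_j)$ is a sum of at most $2k+3$ increments.

(ii) The range of $\xi\cdot u$ on $I$ is a closed interval of length at least $r\pi$. It contains $r$ points of $\pi\mathbb Z$ and $r$ points of $\frac\pi2+\pi\mathbb Z$. By (6.1), each of $\operatorname{Im}\phi(\cdot,\xi)$ and $\operatorname{Re}\phi(\cdot,\xi)$ has $r$ distinct zeros in $I$. By Rolle's theorem, each of their derivatives of order $0,\ldots,r-1$ has a zero in $I$.

An absolutely continuous $F$ with a zero in $I$ satisfies $\int_IF^2\le|I|^2\int_IF'^2$. Apply this $r$ times to each part and add. ■

### 6.3 Upper Bounds

*Proof of Theorem 2(i)* The zero estimator has risk at most $M$, so we may take $n$ large and $h_n<1$. Then $h=2h_n$ satisfies $N(h)<nh^{2r}$. Consequently
$$\sum_I|S_I|\le Cnh^{2r},\qquad h\ge cn^{-1/3}.\tag{6.5}$$

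For $x\in I$ and $\xi\in S_I$, let $P^*(x,\xi)$ be the Taylor polynomial of degree $r-1$ of $\phi(\cdot,\xi)$ at the left end of $I$. For $\xi\notin S_I$ put $P^*=0$. On $S_I$ we have $\int_I|\phi-P^*|^2\le h^{2r}\int_I|\partial_x^r\phi|^2$. Off $S_I$, either (2.2) applies, or $s>0$ and $1<h^{2r}|\xi|^{2s}$. Therefore
$$\iint|\phi-P^*|^2\,d\xi\,dx\le Ch^{2r}.\tag{6.6}$$

Let $\Omega$ be the event that the empirical distribution function of the $X_i$ is uniformly within $n^{-1/2}\log n$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathrm P(\Omega^c)\le2e^{-2\log^2n}$.

For a polynomial $p$ of bounded degree, the supremum and the variation of $|p|^2$ on an interval $J$ are at most $C|J|^{-1}\int_J|p|^2$. Integration by parts then shows that on $\Omega$, for large $n$,
$$\sum_{X_i\in J}|p(X_i)|^2\ge\tfrac12nf_0\int_J|p|^2\qquad\text{whenever }|J|\ge n^{-2/5}.\tag{6.7}$$

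Put $\eta_i(\xi)=e^{\mathrm i\xi\cdot Y_i}-\phi(X_i,\xi)$. Given the design, these variables are independent and centred, with $\mathrm E|\eta_i|^2\le1$. Let $\hat\phi$ be the Fourier transform of (3.2). For $\xi\in S_I$, $\hat\phi-P^*$ is the least squares fit to $\phi-P^*+\eta$, a projection of rank $r$. Hence on $\Omega$,
$$\mathrm E\Big(\int_I|\hat\phi-P^*|^2dx\,\Big|\,X_1,\ldots,X_n\Big)\le\frac2{nf_0}\Big\{\sum_{X_i\in I}|\phi-P^*|^2(X_i,\xi)+r\Big\}.$$
Integrate over $S_I$, sum over $I$ and take expectations. By (6.5), (6.6) and $f\le f_1$, the risk on $\Omega$ is $O(h^{2r})$.

Since $\iint g^2\le M$, replacing by zero an estimate of squared norm above $n\ge4M$ cannot increase the loss. After this step the loss is at most $2n+2M$, so $\Omega^c$ contributes a negligible amount. ■

*Proof of Theorem 3* Keep $h$, $P^*$ and $\Omega$ as above. Since $\operatorname{diam}K_I\le Ch^{1/2}$ and $h=O(n^{-\epsilon})$, each $S_I$ contains $\sqrt d(\log n)^2\mathbb B$ for large $n$. As $S_I$ is convex, every cube meeting it lies in $2S_I$. Also, a convex set which contains $\mathbb B$ and has volume $O(n)$ has diameter $O(n)$, so $S_I\subset n^2\mathbb B$.

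Let $k_\Delta$ count the cells $I$ for which $S_I$ meets $\Delta$. By (6.5) these cells are grid intervals. Thus $P^*$ vanishes outside the retained cubes, its restriction to $\Delta$ is in $\mathcal P_{k_\Delta}$, and
$$\sum_\Delta k_\Delta|\Delta|\le2^d\sum_I|S_I|\le Cnh^{2r}.\tag{6.8}$$

We use the following case of Theorem 1.1 of Klein and Rio (2005). Let $W$ be a sum of independent centred elements of a separable real Hilbert space, each of norm at most $b$, and suppose $\mathrm E\langle W,a\rangle^2\le\nu$ for all unit vectors $a$. Then
$$\mathrm P(\|W\|\ge\mathrm E\|W\|+t)\le\exp\{-t^2/(2\nu+4b\,\mathrm E\|W\|+3bt)\}.$$

Condition on a design in $\Omega$, and regard $L^2(\Delta)$ as a real Hilbert space. For a grid interval $J$, let $p_1,\ldots,p_{r_0}$ be real polynomials of degree below $r_0$ which are orthonormal for $\sum_{X_i\in J}$. By (6.7), $\sup_J|p_j|\le Cn^{-3/10}$.

Take $W=\sum_{X_i\in J}p_j(X_i)\eta_i$. Then $\mathrm E\|W\|\le|\Delta|^{1/2}$, and we may take $b=Cn^{-3/10}|\Delta|^{1/2}$. By Plancherel's theorem and $g\le M$, we may take $\nu=(2\pi)^dM$. Hence
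$$\mathrm P(\|W\|^2>4|\Delta|)\le e^{-c|\Delta|}\le e^{-c\log^2n}.$$
The number of triples $(\Delta,J,j)$ is polynomial in $n$, and the loss is $O(n)$. We may therefore work on the event that $\|W\|^2\le4|\Delta|$ for all triples.

Fix $\Delta$, and write $k=k_\Delta$, $D=\tilde P-P^*$ and $\|D\|_n^2=\sum_i\|D(X_i)\|^2$. Then $D\in\mathcal P_{2(k+\tilde k)}$. Expanding $D$ in the $p_j$ on each of its intervals gives
$$2\sum_i\langle\eta_i,D(X_i)\rangle\le2\{8r_0(k+\tilde k)|\Delta|\}^{1/2}\|D\|_n\le\tfrac14\|D\|_n^2+32r_0(k+\tilde k)|\Delta|.$$
Comparing the values of (4.1) at $\tilde P$ and $P^*$, we obtain
$$\|\tilde P-\phi\|_n^2\le\|P^*-\phi\|_n^2+\tfrac14\|D\|_n^2+64r_0k|\Delta|.$$
The left side is at least $\frac12\|D\|_n^2-\|P^*-\phi\|_n^2$. So
$$\|D\|_n^2\le8\|P^*-\phi\|_n^2+256\,r_0k|\Delta|.$$
By (6.7), $\int_0^1\|D(x)\|^2dx\le2\|D\|_n^2/(nf_0)$. Sum over $\Delta$, take expectations, and use (6.6) and (6.8). The last assertion of the theorem is proved with Theorem 2(iv) below. ■

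### 6.4 Lower Bounds

**LEMMA 1** *Let $u\in H^r$ and $C_0\ge1$. Consider non-overlapping intervals $I=[x_I,x_I+h]\subset[0,1]$ and invertible matrices $A_I$ such that*

*(a) $\|A_I\|\le C_0$ and, if $s>0$, $\|A_I^{-1}\|\le C_0h^{-r/s}$;*

*(b) $v_I(t)=A_I^{-1}\{u(x_I+ht)-u(x_I)\}$ has norm at most $C_0$ in $H^r[0,1]$;*

*(c) $N^*=\sum_I|\det A_I|^{-1}\ge nh^{2r}/C_0$.*

*Then $R_n(u)\ge ch^{2r}$, where $c>0$ does not depend on $n$, $h$, the intervals or the matrices.*

*Proof* Put $R=2\sqrt d\,C_0$ and take $\sigma\ge R$ in (6.3). Then $q_\sigma$ equals a constant $\gamma\in(0,M/2]$ on $R\mathbb B$. Let
$$\Lambda_I=\{z\in\mathbb Z^d:\ z_1\ge0,\ A_I(z+[0,1]^d)\subset R\mathbb B\}.$$
These tiles have diameter at most $R/2$, so they cover half of $(R/2)\mathbb B$. Hence $\#\Lambda_I\asymp|\det A_I|^{-1}$.

Fix non-zero functions $\beta\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty((0,1)^d)$, bounded by one in absolute value, with $\int\chi=0$. For signs $\varepsilon_{I,z}=\pm1$, put
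$$F_I(y)=\sum_{z\in\Lambda_I}\varepsilon_{I,z}\{\chi(y-z)+\chi(-y-z)\}.$$
The summands are even, have integral zero and have disjoint supports. So $|F_I|\le1$, and $|\det A_I|\,\|F_I\|_{H^k}^2\le C_k$ for every integer $k\ge0$. For a small constant $\delta>0$, define
$$g_\varepsilon(y|x)=g_0(y|x)+\sum_Ia_I\,\beta\Big(\frac{x-x_I}h\Big)F_I\big(A_I^{-1}\{y-u(x)\}\big),\qquad a_I^2=\frac{\delta h^{2r-1}}{N^*|\det A_I|}.$$
We have $a_I^2\le\delta$, and the perturbation is supported where $g_0=\gamma$. So if $\delta\le\gamma^2/4$, then $g_\varepsilon(\cdot|x)$ is a density, bounded by $M$ and symmetric about $u(x)$.

Substitute $x=x_I+ht$ and $y=u(x_I)+A_I\zeta$. The term for $I$ becomes $a_I\beta(t)F_I(\zeta-v_I(t))$. By (b) and (6.2),
$$\iint|\partial_x^r(g_\varepsilon-g_0)|^2\le C\sum_Ia_I^2h^{1-2r}|\det A_I|\,\|F_I\|_{H^r}^2\le C\delta.$$
If $s>0$, then by (a) the squared seminorm of $g_\varepsilon-g_0$ in (C3) is at most
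$$C\sum_Ia_I^2\,h\,\|A_I^{-1}\|^{2s}|\det A_I|\,\|F_I\|_{H^{\lceil s\rceil}}^2\le C\delta.$$
Thus $g_\varepsilon\in\mathcal G(u)$ for small $\delta$.

There are at least $cN^*$ signs. They multiply functions with disjoint supports, each of squared $L^2$ norm $c_1\delta h^{2r}/N^*$, where $c_1=2\|\beta\|_2^2\|\chi\|_2^2$. On these supports $g_\varepsilon\ge\gamma/2$. Bounding Kullback–Leibler divergence by chi-square divergence, we find that changing one sign changes the law of the sample by a divergence of at most
$$Cn\delta h^{2r}/N^*\le CC_0\delta.$$
This is below $\frac12$ for small $\delta$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any rule then misclassifies, for some $\varepsilon$, at least a quarter of the signs in expectation. Each misclassification by the nearest-sign rule forces squared error at least $c_1\delta h^{2r}/N^*$ on the corresponding support. The lemma follows. ■

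**LEMMA 2** *If $u$ is of finite type, then for each $j\ge1$ there is $C_j$ such that, for all $I$ and $\xi$,*
$$|I|^j\sup_I|\xi\cdot u^{(j)}|\le C_j\,\omega_I(\xi).\tag{6.9}$$

*Proof* We may take $\xi$ to be a unit vector orthogonal to $\{\xi':\xi'\cdot u\text{ is constant}\}$. Put $\theta=\xi\cdot u$. By compactness there are $k\ge j$ and $c>0$ such that $\max_{1\le l\le k}|\theta^{(l)}(x)|\ge c$ for all such $\xi$ and all $x$.

Let $I=[x_I,x_I+h]$ and $m=\max_{1\le l\le k}h^l|\theta^{(l)}(x_I)|$, so that $m\ge ch^k$. Taylor's formula and the equivalence of norms on polynomials modulo constants give
$$\omega_I(\xi)\ge c'm-Ch^{k+1},\qquad h^j\sup_I|\theta^{(j)}|\le C(m+h^{k+1}).$$
For $h$ at most some $h_0>0$, these yield (6.9) and $\omega_I(\xi)\ge c''h^k$. For $h>h_0$, we have $\omega_I(\xi)\ge c''h_0^k$ and the left side of (6.9) is bounded. ■

*Proof of Theorem 2(iii)* If no arc lies in a hyperplane, then $N(h)<\infty$ for every $h$. So $h_n\to0$ and part (i) applies.

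Conversely, suppose that $\xi_0\cdot u$ is constant on $I$, with $|\xi_0|=1$. Apply Lemma 1 to this one interval, with the matrix which multiplies $\xi_0$ by $1/n$ and fixes $\xi_0^\perp$. Then $v_I$ does not depend on $n$, and $N^*=n$. Hence $\inf_nR_n(u)>0$. ■

*Proof of Theorem 2(ii)* Take $h=h_n$. If some $V_I=0$, then $s=0$ and an arc lies in a hyperplane, so the preceding bound suffices. Otherwise use the matrices in (6.4). Those inequalities give (a) of Lemma 1, and (3.3) gives (c). Combining (6.4) with (6.9) gives $h^j\sup_I|A_I^{-1}u^{(j)}|\le C$ for $1\le j\le r$, which implies (b). ■

*Proof of Theorem 2(iv)* With $\theta=\xi\cdot u$, the width function is now $\omega_I(\xi)=2(h\int_I\theta'^2)^{1/2}$. Suppose that $\omega_I(\xi)\ge\pi$, so that $h\int_I\theta'^2\ge1$. By (6.1),
$$|\partial_x\phi|^2=(\partial_x\psi)^2+\theta'^2\psi^2.$$
Hence $\min_I|\phi|^2\le h\int_I|\partial_x\phi|^2$. Since also $\max_I|\phi|\le\min_I|\phi|+(h\int_I|\partial_x\phi|^2)^{1/2}$, inequality (2.2) holds with an extra factor of 4.

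Section 6.3 uses only (2.2), convexity of $K_I$ and $\operatorname{diam}K_I\le Ch^{1/2}$. Both upper bounds therefore remain valid.

For the lower bound, argue as in part (ii). A singular $\Gamma_I$ again means that an arc lies in a hyperplane. Condition (b) now follows from (6.4) alone, because
$$\int_0^1|v_I'|^2=h\int_I|A_I^{-1}u'|^2\le d^3 .\qquad■$$

*Proof of Remark 4* For $s>0$, the upper bound follows from Section 6.3 with $S_I=\rho^{-1}\mathbb B$, which does not use symmetry.

For the lower bound, repeat the proof of Lemma 1 with $\sigma\ge R+\sup|u|$ and with $F_I(A_I^{-1}y)$ in place of $F_I(A_I^{-1}\{y-u(x)\})$. Condition (b) is then not needed. The perturbation is even in $y$ and has integral zero, so the conditional mean remains $u(x)$. For $s>0$, use all cells, $A_I=\rho\,\mathrm{Id}$ and $h\asymp n^{-1/(2r+1+dr/s)}$. For $s=0$, use $h=1$ and $A_I=n^{-1}\mathrm{Id}$. ■

### 6.5 Proof of Corollary 1

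If all derivatives of $\xi\cdot u$ vanished at a point for some $\xi\ne0$, then $\tau$ would vanish there to infinite order. So $u$ is of finite type, and it remains to evaluate $N(h)$.

Since $\omega_I$ is the support function of $K_I-K_I$, Lemma 2 gives
$$h^ju^{(j)}(x)\in C_j(K_I-K_I),\qquad x\in I.\tag{6.10}$$
By John's theorem, $|K-K|\asymp|K|$ for every convex body $K$.

(i) Let $U$ be the matrix with columns $u'(x_I),\ldots,u^{(d)}(x_I)$. Both $U$ and $U^{-1}$ are uniformly bounded. Put $Z=U\prod_j[-h^j,h^j]$. Taylor's formula gives $K_I-K_I\subset CZ$, and (6.10) gives $Z\subset C(K_I-K_I)$. Therefore
$$V_I\asymp\prod_{j=1}^d\max(h^j,\rho)=h^{Q_s},\qquad N(h)\asymp h^{-1-Q_s},$$
and the rate follows from (3.3).

(ii) There are finitely many zeros. Outside fixed neighbourhoods of them, $V_I\asymp h^Q$ as in (i). For every cell, (6.10) gives $V_I\ge ch^Q\max_I|\tau|$.

Near a zero $x_0$, a linear change of coordinates gives
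$$u_j(x_0+t)-u_j(x_0)=t^{k_j}b_j(t),\qquad1\le k_1<\cdots<k_d,$$
with $b_j$ smooth and $b_j(0)=1$. Then $\tau(x_0+t)\sim ct^{w_0}$, where $w_0=\sum_jk_j-Q$. Here $c\neq0$, because it is a non-zero multiple of $\prod_jk_j\prod_{l<j}(k_j-k_l)$. Let $\delta=\max_{x\in I}|x-x_0|$. For cells near $x_0$ we thus have $V_I\ge ch^Q\delta^{w_0}$.

For the reverse bound, consider the rescaled curve $v(t)=(t^{k_j}b_j(\delta t))_{j\le d}$. Its first $d$ derivatives are bounded for $|t|\le1$, uniformly in small $\delta$. The cell $I$ corresponds to an interval $[t_0,t_0+h/\delta]$. Choose an orthonormal basis with $e_j\cdot v^{(l)}(t_0)=0$ for $1\le l<j$. Then $e_j\cdot v$ varies by $O\{(h/\delta)^j\}$ on that interval. Undoing the rescaling gives
$$V_I\le C\delta^{\sum k_j}(h/\delta)^Q=Ch^Q\delta^{w_0}.$$

Summing over cells, for small $h$,
$$N(h)\asymp h^{-Q}\sum_{1\le l\le1/h}(lh)^{-w}\asymp\begin{cases}h^{-Q-1}\log(1/h),&w=1,\\ h^{-Q-w},&w\ge2.\end{cases}$$
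Solving (3.3) and applying Theorem 2(ii) completes the proof. ■
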